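# Learning Automata with Exponentially Many States from Transition Durations

Claude

*Autonomous unpublished manuscript*

**Abstract.** We show that an automaton whose state consists of $n$ hidden bits, updated for $L$ steps by quadratic rules, can be PAC learned in time $(nL)^{O(L)}$ under any distribution on strings. It suffices that each step reveals one exponentially distributed duration whose mean is a slightly perturbed linear function of the state. In particular, one noisy timing per layer makes all polynomial-size circuits of polylogarithmic depth learnable in quasi-polynomial time. The exponent is optimal under a standard cryptographic assumption.

## 1 Motivation

Probabilistic deterministic finite automata (PDFA) can encode noisy parities, so they are not expected to be efficiently learnable in general [13]. The algorithms of Ron et al. [21] and of Clark and Thollard [6] avoid this obstacle by requiring that any two states be distinguishable. Balle, Castro and Gavaldà [3] extended these results to *asynchronous PDFA* (AsPDFA), whose transitions take exponentially distributed times. Their algorithm uses only symbols to identify states. They suggested that durations could make an automaton learnable even when its underlying PDFA is not.

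If the states are few, this is easy to arrange: randomly perturbed rates are well separated, and comparing average durations tells the states apart. But the state of a system is usually a collection of variables. With $n$ bits there may be $2^n$ states, whose rates are exponentially close, and no comparison of pairs of states can succeed. The question is then whether one noisy number per step can reveal a computation that changes $n$ hidden bits per step.

Known results on learning from intermediate values need much more information. Rivest and Sloan [20] learn circuits when every gate is labelled. Boix-Adserà [5] extracts decision trees from a representation whose span contains all intermediate values. Daniely [7] learns circuits of any depth from noiseless random majorities of each layer, using more labels per layer than the layer has gates. Results that use a single output restrict both the target and the input distribution [1,2]. For arbitrary targets and distributions, the best bound we know after $L$ quadratic steps is that of polynomial regression, $(nL)^{O(2^L)}$ (see [17]).

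Here we reduce this bound to $(nL)^{O(L)}$. The transition function and the distribution on strings are worst-case. Only the costs that determine the durations are perturbed, once, as in smoothed analysis [22]. The algorithm fits the durations of each step by a quadratic form of large entropy, and we prove that the directions in which this fit can move cheaply account for *every* hidden bit. We also show that $n^{\Omega(L)}$ time is necessary if subexponentially secure local pseudorandom generators exist.

One motivation is the modeling of web sessions in [3], where the time between clicks may depend on many unobserved attributes of the session. Another is timing attacks [14], which usually exploit knowledge of the program under attack. Our result gives an attack on every shallow deterministic circuit, with no knowledge of its wiring or its costs.

## 2 Results

For matrices, $\langle\cdot,\cdot\rangle$ and $\|\cdot\|$ denote the Frobenius inner product and norm, and $X\succeq0$ means that $X$ is symmetric and positive semidefinite. Upper bounds on running time count arithmetic operations.

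A *factored AsPDFA* with $n\ge5$ registers and $L$ steps has states and symbols in $Q=\Sigma=\{0,1\}^n$. On a string $x=(\sigma_1,\dots,\sigma_L)$ it visits the states $q_0=0$ and $q_t=\tau_t(q_{t-1},\sigma_t)$. Each coordinate of $\tau_t$ is a real polynomial of degree at most two whose coefficients have absolute values summing to at most $n$. Strings are drawn from an arbitrary distribution $D$, and the polynomials need to take Boolean values only along strings in its support. Given $x$, the steps have independent durations $T_t$, exponentially distributed with means

$$\theta_t=w_{t,0}+\sum_{j=1}^n w_{t,j}\,q_{t,j}.$$

The costs $w_{t,0}\in(0,1]$ are arbitrary constants. The automaton is *$\rho$-smoothed* if the other costs are independent random variables in $[0,1]$ with densities at most $1/\rho$. They are drawn once, after $D$ and the $\tau_t$ have been fixed. The learner receives independent *temporal strings* $((\sigma_1,T_1),\dots,(\sigma_L,T_L))$ and sees neither states nor costs.

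Every circuit of fan-in two and depth $L$, with at most $n$ inputs and gates in total, is such an automaton. The first symbol is the input, and each step evaluates one layer.

Our main tool concerns a single step. It uses the unnormalized relative entropy $\ell(f,h)=f\ln(f/h)-f+h$. Applying $\ln u\le u-1$ to $u=\sqrt{h/f}$ and to $u=f/h$ gives

$$(\sqrt f-\sqrt h)^2\le \ell(f,h)\le (f-h)^2/h. \tag{1}$$

Its matrix version is $\Delta(X\|X')=\operatorname{tr}(X\ln X-X\ln X'-X+X')$. If $X$ and $X'$ have eigenpairs $(\nu_i,u_i)$ and $(\nu'_k,u'_k)$, then (1) gives

$$\Delta(X\|X')=\sum_{i,k}\langle u_i,u'_k\rangle^2\,\ell(\nu_i,\nu'_k)\ \ge\ \|X^{1/2}-X'^{1/2}\|^2. \tag{2}$$

Fix a finite probability space, functions $g_1,\dots,g_n$ on it with values in $[0,1]$, and a feature map $\varphi$ with values in $\mathbb R^m$. Let $f_w=f_0+\sum_j w_jg_j$ satisfy $1\le f_w\le K$ for all $w\in[0,1]^n$, where $K\ge4$. For $\eta>0$ and $X\succeq0$ define

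$$h_X=1+\varphi^{\top}X\varphi,\qquad F(w,X)=\mathbb E\,\ell(f_w,h_X)+\eta\,\Delta(X\|I/m),$$

$$\chi_X=\min\{1,K/h_X\}\;X^{1/2}\varphi\varphi^{\top}.$$

We regard $\chi_X$ as a new feature map. Since $\|X^{1/2}\varphi\|^2\le h_X$, at every point we have

$$\|\chi_X\|^2\le K\|\varphi\|^2. \tag{3}$$

The usual quadratic features $\varphi\varphi^\top$ have squared norm $\|\varphi\|^4$, and this repeated squaring is the source of the exponent $2^L$. The following theorem shows that the smaller features $\chi_X$, fitted to one random combination of the $g_j$, represent all of them.

**Theorem 1.** *For each $w\in[0,1]^n$, the function $F(w,\cdot)$ has a unique minimizer $X_w$, which is positive definite. Suppose that $F(w,X_w)\le\eta\Gamma$ for all such $w$. Let $0<a<1/2$ and $V=\Gamma/a^2$. If the coordinates of $w$ are independent with densities at most $1/\rho$, then with probability at least $1-4na/\rho$ there are matrices $Y_1,\dots,Y_n$ with*

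$$\|Y_j\|^2\le V,\qquad \mathbb E\,\big(g_j-\langle Y_j,\chi_{X_w}\rangle\big)^2\le4K^2V\eta.$$

*Proof.* The function $F(w,\cdot)$ is continuous and convex on the semidefinite cone, and it tends to infinity with $X$ by (2). So a minimizer exists. If $X$ is singular, then $F(w,X+sI)-F(w,X)\le O(s)+\eta s\ln s<0$ for small $s>0$. Hence every minimizer is positive definite.

Let $X$ be positive definite with eigenvalues $\nu_i$, and write matrices in its eigenbasis. The second derivative of $\operatorname{tr}(X\ln X)$ in a symmetric direction $Z$ is [4, Ch. V]

$$H_X(Z)=\sum_{i,k}Z_{ik}^2\,\frac{\ln\nu_i-\ln\nu_k}{\nu_i-\nu_k}\ \ge\ \sum_{i,k}\frac{2Z_{ik}^2}{\nu_i+\nu_k}. \tag{4}$$

The first quotient means $1/\nu_i$ when $\nu_i=\nu_k$. The inequality holds because the logarithmic mean is at most the arithmetic mean. Thus $F(w,\cdot)$ has a positive definite Hessian. Its minimizer is unique and, by the implicit function theorem, depends smoothly on $w$.

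Put $\Phi(w)=F(w,X_w)$ and fix $j$. Write $X=X_w$, $f=f_w$, $h=h_X$, $Z=\partial X_w/\partial w_j$ and $\dot h=\varphi^\top Z\varphi$. The second derivatives of $\ell$ are $\ell_{ff}=1/f$, $\ell_{fh}=-1/h$ and $\ell_{hh}=f/h^2$. Since $\nabla_XF$ vanishes at $X_w$, the chain rule gives

$$\frac{\partial^2\Phi}{\partial w_j^2}=\mathbb E\left[f\Big(\frac{g_j}{f}-\frac{\dot h}{h}\Big)^2\right]+\eta H_X(Z). \tag{5}$$

Fix the other coordinates of $w$. By (5), $\Phi$ is a convex function of $w_j$, and its values lie in $[0,\eta\Gamma]$. So $|\Phi'|\le\eta\Gamma/a$ on $[a,1-a]$, and the integral of $\Phi''$ over this interval is at most $2\eta\Gamma/a$. The set of $w_j\in[0,1]$ where $\Phi''>\eta V$ therefore has length at most $4a$. By a union bound, with probability at least $1-4na/\rho$ the quantity (5) is at most $\eta V$ for every $j$. Assume that this holds.

Define $Y_j$ by its entries $2\sqrt{\nu_i}\,Z_{ik}/(\nu_i+\nu_k)$. By symmetry, (4) and (5),

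$$\|Y_j\|^2=\sum_{i,k}\frac{2Z_{ik}^2}{\nu_i+\nu_k}\le V.$$

The symmetric part of $X^{1/2}Y_j$ is $Z$. Hence $\langle Y_j,\chi_X\rangle=\bar h\,\dot h/h$, where $\bar h=\min\{h,K\}$, and

$$g_j-\langle Y_j,\chi_X\rangle=\bar h\Big(\frac{g_j}{f}-\frac{\dot h}{h}\Big)+\frac{g_j}{f}\,(f-\bar h).$$

The first term has mean square at most $K^2V\eta$, by (5) and $f\ge1$. For the second, $f\le K$ and (1) give

$$(f-\bar h)^2\le4K(\sqrt f-\sqrt h)^2\le4K\,\ell(f,h).$$

So its mean square is at most $4K\eta\Gamma\le K^2V\eta$. The triangle inequality completes the proof. ∎

The ingredients of this argument have precedents. Entropy penalties for matrix estimation are studied in [15], and (4) is a known comparison between two quantum Fisher metrics [19]. Bounding the second derivative of a convex function at a random parameter is a familiar device in the theory of spin glasses [10]. Quadratic features are built layer by layer through convex programs in [8].

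We now describe the algorithm, which we call `TimedLift`. It receives $n$, $L$, $\rho$ and parameters $\epsilon,\delta\in(0,1)$. Let

$$P=\frac{nL\ln(e/\epsilon)}{\rho\delta},\qquad K=4n^3,\qquad a=\frac{\rho\delta}{8nL},\qquad\Gamma=P^{C},\qquad V=\frac{\Gamma}{a^2},\qquad S=9nK^2V,$$

$$\eta_t=\epsilon S^{t-L},\qquad d=\lceil2K^2S^L/\epsilon\rceil,\qquad m=d+n+1,\qquad\beta=\frac{\epsilon^2}{3K^2S^{2L}}.$$

Here $C$ is an absolute constant large enough that

$$\Gamma\ge K^2\big(17+\ln(mK^2)\big). \tag{6}$$

Such a constant exists because $P\ge5$ and the right side is $O(CP^8)$. Also put $f_*=1+(n^2+1)(2n+1)$.

The algorithm builds maps $\psi_t:\Sigma^t\to\mathbb R^d$, starting from $\psi_0=0$. In round $t$ it sets $\varphi=(1,\,2\sigma_t-\mathbf 1,\,\psi_{t-1})\in\mathbb R^m$ and performs two operations, each on $M$ fresh examples.

1. With $y=f_*+T_t$, and $\hat{\mathbb E}$ denoting the sample average, it finds $\hat X$ that minimizes
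$$\hat{\mathbb E}\,[h_X-y\ln h_X]+\eta_{t-1}\Delta(X\|I/m) \tag{7}$$
to within $\beta$, subject to $X\succeq0$ and $\operatorname{tr}X\le4\Gamma$.
2. It computes the empirical second moment matrix of $\chi_{\hat X}$, viewed as a vector in $\mathbb R^{m^2}$. It takes $d$ leading orthonormal eigenvectors as the rows of a matrix $\Pi$, and sets $\psi_t=\sqrt{nV}\,\Pi\chi_{\hat X}$.

The sample size $M$ is a polynomial in $S^L/\epsilon$, fixed in the proof below. Problem (7) is convex and can be solved in time polynomial in $S^L/\epsilon$, for instance by the ellipsoid method.

**Theorem 2.** *For every $\rho$-smoothed factored AsPDFA and every distribution $D$,* `TimedLift` *uses $P^{O(L)}\epsilon^{-O(1)}$ examples and time. With probability at least $1-\delta$ over the costs and the sample, for each $t\le L$ there is a matrix $A_t$ such that*

$$\|A_t\|\le1,\qquad \sup\|\psi_t\|^2\le S^t,\qquad \mathbb E_D\|q_t-A_t\psi_t\|^2\le\eta_t\le\epsilon. \tag{8}$$

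*Proof.* Statement (8) holds for $t=0$. Condition on the costs and samples of the first $t-1$ rounds, and suppose that (8) holds for $t-1$. These rounds do not read $T_t$, so $w=(w_{t,1},\dots,w_{t,n})$ still has its original distribution. We show that round $t$ fails with probability at most $\delta/L$. Write $\eta=\eta_{t-1}$ and $B=KS^{t-1}$, so that $\|\varphi\|^2\le B$.

*The hypothesis of Theorem 1.* Take $g_j=q_{t,j}$ and $f_w=f_*+\theta_t$, which lies in $[1,K]$. Consider the vector

$$z=(1,\,2\sigma_t-\mathbf 1,\,2q_{t-1}-\mathbf 1)\in\{\pm1\}^{2n+1}.$$

By (8), there is a matrix $A$ with $\|A\|^2\le2n+5\le K$ and $\mathbb E\|z-A\varphi\|^2\le4\eta$.

Fix any $w\in[0,1]^n$. Replacing each bit by $(1+z_i)/2$ does not increase the sum of the absolute coefficients of a polynomial. So $\theta_t=z^\top Wz$ for a symmetric $W$ whose entries have absolute sum at most $n^2+1$. Let $G=W+(n^2+1)I$. Then $0\preceq G\preceq KI$ and $f_w=1+z^\top Gz$.

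Put $X^*=A^\top GA$, so that $\operatorname{tr}X^*\le K^2$. The numbers $\sqrt{f_w}$ and $\sqrt{h_{X^*}}$ are the lengths of the vectors $(1,G^{1/2}z)$ and $(1,G^{1/2}A\varphi)$. Using (1) and $f_w/h_{X^*}\le K$, we obtain

$$\ell(f_w,h_{X^*})\le4K\big(\sqrt{f_w}-\sqrt{h_{X^*}}\big)^2\le4K^2\|z-A\varphi\|^2.$$

Also $\Delta(X^*\|I/m)\le K^2\ln(mK^2)+1$. Hence $F(w,X^*)\le\eta\Gamma$ by (6). As $w$ was arbitrary, Theorem 1 applies. It provides $Y_1,\dots,Y_n$ except with probability $4na/\rho=\delta/(2L)$.

*Estimating $X_w$.* By (2), $(\sqrt{\operatorname{tr}X_w}-1)^2\le\Gamma$, so $X_w$ is feasible for (7). Since $\mathbb E[y\mid x]=f_w$, the expectation of (7) equals $F(w,X)$ up to a term independent of $X$.

The function $s\mapsto s-y\ln(1+s)$ vanishes at $0$ and is $y$-Lipschitz for $s\ge0$. Moreover $\mathbb E y^2\le2K^2$. By symmetrization and the contraction inequality, each of which loses a factor of two [16], the expected largest deviation of (7) from its expectation over feasible $X$ is at most

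$$4\cdot4\Gamma\cdot\mathbb E\Big\|\frac1M\sum_{i=1}^M \pm\, y_i\varphi_i\varphi_i^\top\Big\|\le\frac{23\,\Gamma KB}{\sqrt M},$$

where the signs are independent and uniform. Choose $M$ so that, by Markov's inequality, the deviation is at most $\beta$ except with probability $\delta/(4L)$. Then $F(w,\hat X)-F(w,X_w)\le3\beta=\eta^2/B^2$.

The first term of $F$ is convex in $X$. The second exceeds its linearization at $X_w$ by exactly $\eta\Delta(X\|X_w)$. Since the gradient of $F$ vanishes at $X_w$, (2) yields

$$\|\hat X^{1/2}-X_w^{1/2}\|^2\le\Delta(\hat X\|X_w)\le\eta/B^2.$$

The map $u\mapsto\min\{1,K/(1+\|u\|^2)\}\,u$ is $1$-Lipschitz, because its radial and tangential derivatives have absolute value at most $1$. Therefore, at every point,

$$\|\chi_{\hat X}-\chi_{X_w}\|\le B\,\|\hat X^{1/2}-X_w^{1/2}\|\le\sqrt\eta. \tag{9}$$

*Reducing the dimension.* By (3), the empirical second moment matrix of $\chi_{\hat X}$ has trace at most $KB$. Its discarded eigenvalues are thus at most $KB/d\le\eta/2$. Its expected distance from the true second moment matrix is at most $KB/\sqrt M$. Choose $M$ also so that this distance is at most $\eta/2$ except with probability $\delta/(4L)$. Then

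$$\mathbb E\,\big(\langle Y_j,\chi_{\hat X}\rangle-\langle\Pi Y_j,\Pi\chi_{\hat X}\rangle\big)^2\le\eta\|Y_j\|^2\le V\eta. \tag{10}$$

*Conclusion.* Let $A_t$ have rows $\Pi Y_j/\sqrt{nV}$, so that $\|A_t\|\le1$. By (3), $\|\psi_t\|^2\le nVKB\le S^t$. By Theorem 1, (9) and (10), each coordinate of $q_t-A_t\psi_t$ has root mean square at most $(2K+2)\sqrt{V\eta}\le3K\sqrt{V\eta}$. Summing the squares gives $9nK^2V\eta=\eta_t$, which proves (8). Both requirements on $M$ are polynomial in $S^L/\epsilon$, and $S=P^{O(1)}$. ∎

The hidden state is thus approximately a linear function of features that the learner can compute. Learnability in the usual senses follows by regression.

**Corollary 1.** *For $\rho$-smoothed factored AsPDFA, each of the following can be done with probability at least $1-\delta$.*

*(a) Suppose that examples are labelled with the final values of a fixed set of registers. For any $D$, a predictor of the label from the string alone, with error at most $\epsilon$, can be found in time $P^{O(L)}\epsilon^{-O(1)}$.*

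*(b) Suppose that the automaton generates its own strings: given the past, the bits of $\sigma_t$ are independent, with probabilities that are affine in $q_{t-1}$ with absolute coefficient sum at most $n$. Let $\lambda_{\max}\ge1$ be a known bound on the rates $1/\theta_t$. Then a generator and evaluator of temporal strings, within KL divergence $\epsilon$ of the target, can be found in the same time with $\epsilon/\lambda_{\max}$ in place of $\epsilon$.*

*Proof.* Run `TimedLift` with accuracy $\alpha^2/(2(n+1)^2)$ and confidence parameter $\delta/2$. Each label bit, emission probability and mean duration is affine in some $q_t$, with absolute coefficient sum at most $n+1$. By (8), it is within mean square $\alpha^2/2$ of a linear function of $(1,\psi_t)$ with coefficient norm at most $n+1$. The examples provide unbiased observations of it. Least squares under this norm constraint therefore estimates all these quantities to mean square error $\alpha^2$, with probability $1-\delta/2$, from a sample polynomial in $S^L/\alpha$.

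For (a), take $\alpha^2=\epsilon/(4n)$ and round each estimate.

For (b), clip the estimated probabilities to $[\alpha,1-\alpha]$ and the estimated means to $[1/\lambda_{\max},\infty)$. As in [3, Theorem 1], the divergence is the sum of the expected divergences of the individual emissions and durations. A bit contributes at most $\mathbb E[(p-\hat p)^2/(\hat p(1-\hat p))]\le8\alpha$. A duration contributes

$$\mathbb E\Big[\ln\frac{\hat\theta}{\theta}+\frac{\theta}{\hat\theta}-1\Big]\le\mathbb E\,\frac{(\theta-\hat\theta)^2}{\theta\hat\theta}\le\lambda_{\max}^2\alpha^2.$$

The choice $\alpha=\epsilon/(9nL\lambda_{\max})$ makes the total at most $\epsilon$. ∎

Our last result shows that the exponent must grow linearly with $L$. It assumes a subexponentially secure local pseudorandom generator with polynomial stretch, as used for instance in [12]. Precisely, we assume that there are constants $k\ge2$ and $0<s<1$ with the following property. For all large $\kappa$, with $b=\lfloor\kappa^s\rfloor$, there is a map $\mathcal G:\{0,1\}^\kappa\to(\{0,1\}^\kappa)^b$ whose output bits each depend on at most $k$ input bits, and whose output on a uniform input cannot be distinguished from uniform with advantage $2^{-\kappa^s}$ by circuits of size $2^{\kappa^s}$. The proof uses the tree construction of [11], whose resistance to leakage is a known theme [9].

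**Theorem 3.** *Under this assumption there is $c>0$ such that, for all large $n$ and all $1/c\le L\le n^c$, there are a distribution $D$ and a family of transition functions with the following property. Let $w_{t,0}=1$, and let the other costs have any fixed distribution on $[0,1]$. Suppose that an algorithm runs in time $2^{n^c}$, receives temporal strings labelled with their final states, and for every member of the family predicts the final state of a fresh string with probability at least $1/2$. Then it uses at least $n^{cL}$ examples.*

*Proof.* Take the largest $\kappa$ with $3^k\kappa b\le n$, so that $\kappa$ and $b$ are both $n^{\Theta(1)}$. Let $r=\lceil\log_2k\rceil+1$ and $H=\lfloor(L-1)/r\rfloor$. Consider the $b$-ary tree of depth $H$. Its root holds a key in $\{0,1\}^\kappa$, and the children of a node with key $v$ hold the $b$ blocks of $\mathcal G(v)$. The family is indexed by the root key.

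After idle steps if necessary, the automaton loads the root key and then descends one level every $r$ steps. In the first $r-1$ of these it reads the symbol $0$ and computes, by doubling degrees, all monomials in the key bits on which each output bit of $\mathcal G$ depends. Each output bit is a combination of these monomials with absolute coefficient sum at most $3^k$. In the last step it reads a symbol $\sigma$ chosen uniformly from the first $b$ unit vectors. It stores $\sum_i\sigma(i)\,\mathcal G(v)_i$ and clears the other registers. All these updates are allowed by the model. Strings correspond to uniform leaves, and every state is a function of the step number and the key of the current node.

Suppose that the algorithm uses $N\le b^H/8$ examples. Choose the root key uniformly, and fix costs for which the success probability is at least $1/2$. Let $x$ be a uniform leaf, and suppose that we are given the keys of all siblings of the nodes on its path. Replace the $H$ applications of $\mathcal G$ along this path by uniform strings, one at a time from the root. This hybrid argument shows that no circuit of size $2^{\kappa^s/2}$ computes the key of $x$ from these data with probability above

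$$2^{-\kappa}+H2^{-\kappa^s}. \tag{11}$$

On the other hand, we can simulate the learner. Guess the $L$ mean durations of $x$, which lie in $[1,n+1]$, on a grid of mesh $1/(16NL)$. With probability at least $(17nNL)^{-L}$, every guess is the nearest grid point. Now draw $N$ strings. The leaf $x$ is among them with probability at most $1/8$. For any other string, each state is either the corresponding state of $x$ or computable from the sibling keys. So we can generate its label and its durations, using the guesses in the former case.

Exponential distributions with means $1\le\theta\le\theta'$ have total variation distance at most $1-\theta/\theta'\le\theta'-\theta$. With correct guesses and sufficient numerical precision, the simulated durations are therefore within total variation $1/8$ of real ones. The learner then outputs the key of $x$ with overall probability at least

$$\tfrac14(17nNL)^{-L}\ge 2^{-O(L^2\log n)}.$$

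For small enough $c$, the simulation is a circuit of size below $2^{\kappa^s/2}$ and this probability exceeds (11), a contradiction. Hence $N>b^H/8\ge n^{cL}$. ∎

## 3 Discussion

The bound in [3] is polynomial in the number of states, the alphabet size and the inverse distinguishability. All three can be exponential in $n$ for factored automata, and none appears in Theorem 2. When $1/\rho$, $1/\epsilon$ and $1/\delta$ are polynomial in $n$, Corollary 1 and Theorem 3 determine the complexity of prediction to be $n^{\Theta(L)}$, in the range and under the assumption of the latter. Without durations, $L=O(\log n)$ steps suffice to compute noisy parities and the pseudorandom functions of [18], for which time $2^{n^{\Omega(1)}}$ is believed necessary. With durations, time $n^{O(\log n)}$ is enough. This gives a strong form of the separation proposed in [3].

The authors of [3] also ask for duration families other than the exponential one. The proof of Theorem 2 uses only that $T_t$ is nonnegative, has conditional mean $\theta_t$ and has a polynomially bounded second moment. So Theorem 2 and Corollary 1(a) also hold when a step lasts the sum of random delays of its gates, or when it reveals just one bit with mean $\theta_t/(n+1)$. In cryptographic terms, a deterministic circuit with a fixed key, whose layers leak noisy Hamming weights with smoothed coefficients, can be predicted in time $(nL)^{O(L)}$. The depth of tree-based constructions is therefore unavoidable under such leakage.

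The results have some limitations. The hypothesis is not itself an automaton, the constant in the exponent is large, and the dependence on the time scale is not logarithmic as it is in [3]. The proof also needs fresh costs at every step, so that the features built earlier are independent of them. We do not know whether the same bound holds when all steps share their costs, or when only the total duration of each string is observed.

## References

1. Abbe, E., Boix-Adserà, E., Brennan, M., Bresler, G., Nagaraj, D.: The staircase property: how hierarchical structure can guide deep learning. In: NeurIPS (2021)
2. Allen-Zhu, Z., Li, Y.: Backward feature correction: how deep learning performs deep (hierarchical) learning. In: COLT (2023)
3. Balle, B., Castro, J., Gavaldà, R.: Learning PDFA with asynchronous transitions. In: ICGI 2010. LNCS (LNAI), vol. 6339, pp. 271–275. Springer (2010)
4. Bhatia, R.: Matrix Analysis. Springer (1997)
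5. Boix-Adserà, E.: Towards a theory of model distillation. arXiv:2403.09053 (2024)
6. Clark, A., Thollard, F.: PAC-learnability of probabilistic deterministic finite state automata. J. Mach. Learn. Res. 5, 473–497 (2004)
7. Daniely, A.: Deep networks learn deep hierarchical models. arXiv:2601.00455 (2026)
8. Daniely, A., Schain, M., Yehudai, G.: RedEx: beyond fixed representation methods via convex optimization. In: ALT (2024)
9. Dodis, Y., Pietrzak, K.: Leakage-resilient pseudorandom functions and side-channel attacks on Feistel networks. In: CRYPTO (2010)
10. Ghirlanda, S., Guerra, F.: General properties of overlap probability distributions in disordered spin systems. Towards Parisi ultrametricity. J. Phys. A 31, 9149–9155 (1998)
11. Goldreich, O., Goldwasser, S., Micali, S.: How to construct random functions. J. ACM 33(4), 792–807 (1986)
12. Jain, A., Lin, H., Sahai, A.: Indistinguishability obfuscation from well-founded assumptions. In: STOC (2021)
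13. Kearns, M., Mansour, Y., Ron, D., Rubinfeld, R., Schapire, R.E., Sellie, L.: On the learnability of discrete distributions. In: STOC (1994)
14. Kocher, P.C.: Timing attacks on implementations of Diffie–Hellman, RSA, DSS, and other systems. In: CRYPTO (1996)
15. Koltchinskii, V.: Von Neumann entropy penalization and low-rank matrix estimation. Ann. Statist. 39(6), 2936–2973 (2011)
16. Ledoux, M., Talagrand, M.: Probability in Banach Spaces. Springer (1991)
17. Livni, R., Shalev-Shwartz, S., Shamir, O.: On the computational efficiency of training neural networks. In: NIPS (2014)
18. Naor, M., Reingold, O.: Number-theoretic constructions of efficient pseudo-random functions. J. ACM 51(2), 231–262 (2004)
19. Petz, D.: Monotone metrics on matrix spaces. Linear Algebra Appl. 244, 81–96 (1996)
20. Rivest, R.L., Sloan, R.: A formal model of hierarchical concept learning. Inf. Comput. 114(1), 88–114 (1994)
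21. Ron, D., Singer, Y., Tishby, N.: On the learnability and usage of acyclic probabilistic finite automata. J. Comput. Syst. Sci. 56(2), 133–152 (1998)
22. Spielman, D.A., Teng, S.-H.: Smoothed analysis of algorithms: why the simplex algorithm usually takes polynomial time. J. ACM 51(3), 385–463 (2004)
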